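# Sharp Limits on the Benefit of Uncertainty Estimators for Safety-Critical Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertainty estimators make robust backup control barrier functions less conservative by exploiting a bound $\delta_v$ on the rate of a disturbance of amplitude $\delta_d$. We determine how much can be gained in this way for Lipschitz systems whose additive disturbance may act in every state direction. We show that safety against all rate-bounded disturbances implies safety against arbitrarily fast disturbances of any amplitude below $\delta_d/\Gamma$. The gain $\Gamma$ depends only on $\kappa=L\delta_d/\delta_v$, where $L$ is the Lipschitz constant. For a fixed backup controller in the Euclidean norm, with $L$ the closed-loop constant, the best value is $\Gamma=\max\{1,\kappa\}$. For arbitrary causal controllers, we work over an infinite horizon and enlarge the safe set by $O(\delta_d^2/\delta_v)$. The best value valid for all nonlinear systems and all norms is then $1/(1-\kappa)$ for $\kappa\le 1/2$ and $4\kappa$ otherwise. For linear systems in the Euclidean norm it is $2\kappa/(1-e^{-2\kappa})$, exactly for $\kappa\le 3\pi/4$ and within 1% beyond. We construct systems that approach each of these values.

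## I. Introduction

A safety filter with bounded inputs must hold some control authority in reserve for disturbances, and this reserve determines how much of the state space remains usable. Control barrier functions (CBFs) [1] are a standard tool for building such filters. Backup CBFs [2] handle input bounds by certifying the states from which a fixed backup controller safely reaches a known invariant set. In this paper, we ask how much more disturbance a filter can tolerate by estimating it.

Worst-case designs guard against every disturbance of a given amplitude [3], [4]. Observer-based designs also assume a rate bound, which makes the past of the disturbance informative about its future [5], [6]. Van Wijk et al. [7] combined this idea with backup CBFs. Their *uncertainty estimator backup CBF (UE-bCBF)* predicts the backup flow under the current estimate and admits any estimator with a known error bound. Later work treats unknown parameters [8] and state estimation error [9]. These results construct inner approximations of safe sets. They leave open how much a better estimator, a tighter flow bound, or a different controller could add.

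The closest results on this question come from other settings. Barron, Evans, and Jensen [10] study finite-horizon differential games with Lipschitz controls as the rate bounds grow, and [11] gives convergence rates for singularly perturbed games. Liu and Ozay [12] quantify the value of disturbance preview for safety in discrete time. The worst output of a given linear system under amplitude and rate bounds is a classical topic [13]. To our knowledge, no earlier work gives a sharp comparison between the two disturbance classes that is uniform over systems, controllers, and horizons.

Our main contribution is such a comparison. For a class of systems, the *gain* $\Gamma$ is the largest factor by which the rate bound and an ideal estimator together increase the tolerable amplitude (Definition 2). Table I lists our results. The first row covers the architecture of [7], with any estimator and any valid tightening. It shows that for $\delta_v\ge L_{\rm cl}\delta_d$, the states that can be certified for every disturbance are exactly those of the worst-case backup set. The other rows cover all causal controllers.

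**Table I.** The gain, with $\kappa=L\delta_d/\delta_v$ and $\kappa_{\rm cl}=L_{\rm cl}\delta_d/\delta_v$ for the open-loop and closed-loop Lipschitz constants.

| Controllers and systems | Norm | Enlargement of safe set | Gain $\Gamma$ |
|---|---|---|---|
| Fixed backup controller | Euclidean | none | $\max\{1,\kappa_{\rm cl}\}$ |
| Any controller, linear systems | Euclidean | any $\rho\ge10\delta_d^2/\delta_v$ | $2\kappa/(1-e^{-2\kappa})$ (within 1% if $\kappa>3\pi/4$) |
| Any controller, nonlinear systems | all norms | any $\rho\ge\delta_d^2/\delta_v$ | $1/(1-\kappa)$ if $\kappa\le\frac12$, otherwise $4\kappa$ |

We assume global Lipschitz bounds and exact state measurements. As in the design bounds of [7], the disturbance ranges over a full-dimensional ball. The extremal examples have nonconvex safe sets, and those for the last row use the maximum norm in growing dimension. For nonlinear systems in the Euclidean norm, we determine $\Gamma$ only within a factor of two, and exactly to first order in $\kappa$.

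Several ingredients are known. The first row relies on the regularity of extremal disturbances in a strongly convex set, which is used by Lew, Bonalli, and Pavone [14] and earlier by Veliov [15]. The other upper bounds steer the system along an auxiliary model, as in control with a guide [16] and FaSTrack [17]. The lower bounds use a pursuit game related to Isaacs' isotropic rocket [18], with the disturbance as the pursuer.

Section II defines the sets to be compared. Section III proves the upper bounds and states their sharpness, Section IV constructs the extremal systems, and Section V concludes.

## II. Preliminaries

### A. Disturbance Classes

Consider the system
$$\dot x=F(x,u)+d(t),\qquad F(x,u)\triangleq f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathcal U,\tag{1}$$
with safe set $\mathcal C_{\rm S}\triangleq\{x:h(x)\ge0\}$. The functions $f,g,h$ are continuously differentiable, and $\mathcal U$ is a compact convex polytope. States and disturbances are measured in the same norm.

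Fix $\delta_d,\delta_v>0$. Let $\mathcal S$ be the class of Lipschitz signals on $[0,\infty)$ with
$$\|d(t)\|\le\delta_d,\qquad\|\dot d(t)\|\le\delta_v\quad\text{a.e.},$$
as in [7, Assumption 1]. For $\|d_0\|\le\delta_d$, let $\mathcal S(d_0)$ consist of those with $d(0)=d_0$. Let $\mathcal M(c,r)$ be the class of all measurable signals with $\|d(t)-c(t)\|\le r(t)$. The worst-case class of amplitude $a$ is $\mathcal M(a)\triangleq\mathcal M(0,a)$.

### B. Backup Control Barrier Functions

Let $k_{\rm b}:\mathbb R^n\to\mathcal U$ be a continuously differentiable backup controller. It keeps a backup set $\mathcal C_{\rm B}\triangleq\{x:h_{\rm b}(x)\ge0\}\subseteq\mathcal C_{\rm S}$ forward invariant for all $d\in\mathcal M(\delta_d)$. Write $f_{\rm cl}(x)\triangleq F(x,k_{\rm b}(x))$, with Jacobian $J_{\rm cl}$, and let $\phi^d(\tau,x)$ be the flow of $\dot x=f_{\rm cl}(x)+d$. For a horizon $T>0$ and a class $\mathcal A$ of disturbances, define
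$$\mathcal C_{\rm I}[\mathcal A]\triangleq\left\{x\ \middle|\ h(\phi^d(\tau,x))\ge0,\ \ h_{\rm b}(\phi^d(T,x))\ge0,\ \ \forall\tau\in[0,T],\ \forall d\in\mathcal A\right\}.\tag{2}$$
The worst-case method [4] computes a subset of $\mathcal C_{\rm I}[\mathcal M(\delta_d)]$. The UE-bCBF method computes, from data up to time $t$, a subset of the unknown set $\mathcal C_{\rm D}(t)\triangleq\mathcal C_{\rm I}[\{d(t+\cdot)\}]$ [7, Lemma 3].

### C. Causal Controllers

**Definition 1** *(Causal Controller).* Given an initial state, a causal controller is a map $\sigma$ from disturbance signals to measurable $\mathcal U$-valued inputs such that, for every $t$, if $d=d'$ a.e. on $[0,t]$ then $\sigma[d]=\sigma[d']$ a.e. on $[0,t]$.

This includes every well-posed combination of an estimator and a feedback law, even one that recovers $d(t)$ exactly. We compare two sets of initial states:

- $\mathcal K(d_0)$ contains those from which some causal controller achieves $x(t)\in\mathcal C_{\rm S}$ for all $t\ge0$ and all $d\in\mathcal S(d_0)$.
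- $\mathcal W(a,\rho)$ contains those from which some causal controller achieves $\operatorname{dist}(x(t),\mathcal C_{\rm S})\le\rho$ for all $t\ge0$ and all $d\in\mathcal M(a)$.

The second is the usual maximal robust controlled invariant set, or discriminating kernel [19], of the enlarged safe set. It involves no rate bound.

**Lemma 1.** *(i) If a set $\widehat{\mathcal C}(t)$ is determined by the values of $d$ on $[0,t]$ and lies in $\mathcal C_{\rm D}(t)$ for every $d\in\mathcal S$, then $\widehat{\mathcal C}(t)\subseteq\mathcal C_{\rm I}[\mathcal S(d(t))]$.*

*(ii) If a causal controller is safe for every $d\in\mathcal S(d_0)$, then its trajectories satisfy $x(t)\in\mathcal K(d(t))$ for all $t\ge0$.*

*Proof.* A disturbance history on $[0,t]$ can be continued by any element of $\mathcal S(d(t))$. The choice of continuation affects neither $\widehat{\mathcal C}(t)$ nor $x(t)$. ∎

Thus, the states that remain available whatever the current disturbance is lie in
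$$\mathcal C_{\rm I}[\mathcal S]=\bigcap_{d_0}\mathcal C_{\rm I}[\mathcal S(d_0)]\qquad\text{and}\qquad\mathcal K\triangleq\bigcap_{d_0}\mathcal K(d_0),$$
respectively.

**Definition 2** *(Gain).* For a class of systems and a margin $\rho$, the gain is the smallest $\Gamma$ such that $\mathcal K\subseteq\mathcal W(a,\rho)$ for all $0<a<\delta_d/\Gamma$, all systems in the class, and all safe sets. For fixed backup controllers, the inclusion is replaced by $\mathcal C_{\rm I}[\mathcal S]\subseteq\mathcal C_{\rm I}[\mathcal M(a)]$, for all horizons and backup sets.

## III. Main Results

Each upper bound shows that a rate-bounded disturbance can imitate an arbitrary one. Against a fixed backup controller, the imitation may be planned in advance and is exact. Against an arbitrary controller, it must be produced online.

### A. Fixed Backup Controllers

**Assumption 1.** The norm is Euclidean, and there is $L_{\rm cl}>0$ with $\|J_{\rm cl}(x)\|\le L_{\rm cl}$ for all $x\in\mathbb R^n$.

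**Lemma 2.** *Let Assumption 1 hold. Let $c$ and $r\ge0$ be Lipschitz functions of time with*
$$\|c\|+r\le\delta_d,\qquad\|\dot c\|+\sqrt{\dot r^2+L_{\rm cl}^2r^2}\le\delta_v\quad\text{a.e.}\tag{3}$$
*For every $x$, $\tau\ge0$, and $d\in\mathcal M(c,r)$, there is $v\in\mathcal S$ with $\|v(0)-c(0)\|\le r(0)$ and $\phi^v(\tau,x)=\phi^d(\tau,x)$.*

*Proof.* We may assume $\tau>0$. For $z\in L^\infty([0,\tau];\mathbb R^n)$, let $E(z)\triangleq\phi^{c+rz}(\tau,x)$. The equation $E(z)=\phi^d(\tau,x)$ has a solution of norm at most one. Weak-$*$ convergence of $z$ gives uniform convergence of the primitives of $rz$, and hence convergence of $E(z)$ by Grönwall's inequality. The equation therefore has a solution $z$ of least norm $\theta\le1$. If $\theta=0$, or if $r$ vanishes on $[0,\tau]$, take $v=c$.

Otherwise, let $\Psi(s)$ be the transition matrix from $s$ to $\tau$ of the linearization along the trajectory generated by $z$. The map $E$ is continuously differentiable, with
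$$E'(z)\zeta=\int_0^\tau r(s)\Psi(s)\zeta(s)\,ds.$$
This derivative is onto, since $\Psi$ is invertible and $r>0$ on an interval. Let $Z$ be the image under $E'(z)$ of the closed ball of radius $\theta$.

Suppose that $E'(z)z$ is interior to $Z$. Then $E'(z)z=E'(z)z'$ for some $z'$ of norm less than $\theta$. By the implicit function theorem, $E$ is constant along a curve $z+\epsilon(z'-z)+o(\epsilon)$. For small $\epsilon>0$, the points of this curve have norm less than $\theta$, contradicting minimality.

Hence the convex set $Z$ has a supporting normal $\lambda\ne0$ at $E'(z)z$. With $p\triangleq\Psi^\top\lambda$, this means
$$\int_0^\tau r\,p^\top z\,ds=\theta\int_0^\tau r\|p\|\,ds.$$
The vector $p$ never vanishes, so $rz=\theta r\nu$ a.e., where $\nu\triangleq p/\|p\|$. From $\dot p=-J_{\rm cl}^\top p$ we obtain, as in [14],
$$\dot\nu=-(I-\nu\nu^\top)J_{\rm cl}^\top\nu.$$
Thus $\dot\nu\perp\nu$ and $\|\dot\nu\|\le L_{\rm cl}$. By (3), the signal $v\triangleq c+\theta r\nu$, held constant after time $\tau$, belongs to $\mathcal S$. It has the required initial value and endpoint. ∎

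To apply the lemma, define
$$a_{\rm b}\triangleq\min\Big\{\delta_d,\frac{\delta_v}{L_{\rm cl}}\Big\},\qquad\psi(s)\triangleq\frac{\delta_v}{L_{\rm cl}}\sin\Big(\min\Big\{L_{\rm cl}s,\frac\pi2\Big\}\Big)\quad(s\ge0),$$
with $\psi(s)\triangleq0$ for $s<0$.

**Theorem 1.** *Under Assumption 1, the following hold for every horizon $T$.*

*(i) $\mathcal C_{\rm I}[\mathcal S]\subseteq\mathcal C_{\rm I}[\mathcal M(a_{\rm b})]$. In particular, if $\delta_v\ge L_{\rm cl}\delta_d$, then*
$$\mathcal C_{\rm I}[\mathcal S]=\mathcal C_{\rm I}[\mathcal M(\delta_d)].\tag{4}$$

*(ii) $\mathcal C_{\rm I}[\mathcal S(d_0)]\subseteq\mathcal C_{\rm I}[\mathcal M(d_0,r)]$ for $r(s)=\min\{\psi(s),\,\delta_d-\|d_0\|\}$.*

*(iii) $\mathcal C_{\rm I}[\mathcal S(d_0)]\subseteq\mathcal C_{\rm I}[\mathcal M(c,r)]$, where $c$ moves straight from $d_0$ to $0$ at speed $\delta_v$ and stays there, and $r(s)=\min\{\psi(s-\|d_0\|/\delta_v),\,\delta_d\}$.*

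*Proof.* We have $\dot\psi^2+L_{\rm cl}^2\psi^2=\delta_v^2$ for $s>0$. Hence the pair $(0,a_{\rm b})$ and the pairs in (ii) and (iii) satisfy (3). The last two also have $r(0)=0$. Each constraint in (2) concerns the flow at a single time. By Lemma 2, a constraint violated by a disturbance in $\mathcal M(c,r)$ is also violated by one in $\mathcal S$, and by one in $\mathcal S(d_0)$ in cases (ii) and (iii). Equality in (4) follows from $\mathcal S\subseteq\mathcal M(\delta_d)$. ∎

*Remark 1.* For a perfect estimate, [7, Lemma 4] guards against all disturbances within $\delta_v\tau$ of $d_0$. Part (ii) is a converse that holds for every system. Until the amplitude bound becomes active, any valid certificate must guard against all disturbances within $\psi(\tau)=\delta_v\tau-O(\tau^3)$ of $d_0$, however fast they vary.

*Remark 2.* Even when (4) holds, an estimator may certify extra states while $d(t)$ is favorable. Part (iii) limits this effect. If $\delta_v\ge L_{\rm cl}\delta_d$, then $c(s)=0$ and $r(s)=\delta_d$ for $s\ge(1+\pi/2)\delta_d/\delta_v$. After this initial interval, the backup maneuver must withstand the full worst-case class.

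### B. Arbitrary Controllers

The UE-bCBF uses the estimate to predict the backup maneuver, but the maneuver itself is fixed. We now remove this restriction.

**Assumption 2.** There is $L>0$ with $\|F(x,u)-F(x',u)\|\le L\|x-x'\|$ for all $x,x'\in\mathbb R^n$ and $u\in\mathcal U$. The norm is arbitrary.

Define
$$a^\star(\rho)\triangleq\max_{0\le r\le\rho}\Big(\min\big\{\delta_d,\sqrt{\delta_vr}\big\}-Lr\Big).\tag{5}$$
For $\rho\ge\delta_d^2/\delta_v$, this equals $(1-\kappa)\delta_d$ if $\kappa\le1/2$ and $\delta_d/(4\kappa)$ otherwise.

**Theorem 2.** *Let Assumption 2 hold. If $0<V\le\delta_d$, $\rho>V^2/\delta_v$, and $0<a\le V-L\rho$, then*
$$\mathcal K(d_0)+\frac\rho V\,d_0\subseteq\mathcal W(a,\rho)\qquad\text{whenever }\|d_0\|\le V.\tag{6}$$
*Consequently, $\mathcal K\subseteq\mathcal K(0)\subseteq\mathcal W(a,\rho)$ for every $\rho>0$ and $0<a<a^\star(\rho)$.*

*Proof.* Let $\sigma$ be safe from $\tilde x_0$ against $\mathcal S(d_0)$. Let $x(0)=\tilde x_0+(\rho/V)d_0$ and $d\in\mathcal M(a)$. Put $\ell\triangleq2V/\delta_v$ and $\eta\triangleq\rho/V-V/\delta_v>0$. We run $\sigma$ on the model
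$$\dot{\tilde x}=F(\tilde x,u)+v,\qquad\tilde x(0)=\tilde x_0,\qquad u=\sigma[v],$$
and apply the same input to (1). The model's disturbance is a delayed moving average:
$$v(t)\triangleq\frac1\ell\int_{t-\eta-\ell}^{t-\eta}w(s)\,ds,\qquad w\triangleq d+F(x,u)-F(\tilde x,u),\tag{7}$$
where $w(s)\triangleq d_0$ for $s<0$.

We construct these signals on successive intervals of length $\eta$. Suppose that $\|w\|\le V$ a.e. up to time $k\eta$. Then (7) determines $v$ on $[0,(k+1)\eta]$, with
$$v(0)=d_0,\qquad\|v\|\le V,\qquad\|\dot v\|\le2V/\ell=\delta_v.$$
By causality, this determines $u$, and hence $x$, $\tilde x$, and $w$, on the same interval.

Let $Q(s)\triangleq\min\{1,(\eta+\ell-s)/\ell\}$ on $[0,\eta+\ell]$. Its integral is $\eta+\ell/2=\rho/V$. The error $e\triangleq x-\tilde x$ satisfies
$$e(t)=\int_0^{\eta+\ell}Q(s)\,w(t-s)\,ds,\tag{8}$$
because both sides start at $(\rho/V)d_0$ and have derivative $w-v$.

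Put $\xi\triangleq\max\{\|e\|-\rho,0\}$. At nonnegative times, $\|w\|\le a+L\|e\|\le V+L\xi$. Since $0\le Q\le1$, (8) gives $\xi(t)\le L\int_0^t\xi(s)\,ds$, so $\xi=0$. Hence $\|e\|\le\rho$ and $\|w\|\le V$ up to time $(k+1)\eta$, which closes the induction.

The resulting $v$ lies in $\mathcal S(d_0)$, so $\tilde x(t)\in\mathcal C_{\rm S}$ for all $t$. The map $d\mapsto u$ is causal, and (6) follows.

Finally, let $0<a<a^\star(\rho)$. By continuity, there is $r\in(0,\rho)$ with $a+Lr<V\triangleq\min\{\delta_d,\sqrt{\delta_vr}\}$. Apply (6) with $d_0=0$ and a margin slightly larger than $r$. ∎

*Remark 3.* The constructed controller needs only past state measurements, since $w=\dot x-F(\tilde x,u)$ enters (7) through its integral. For $\kappa<1$, one may take $V=\delta_d$ and $\rho$ slightly above $\delta_d^2/\delta_v$. Then every set $\mathcal K(d_0)$ lies within distance $\rho$ of a single worst-case invariant set.

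*Remark 4.* If $\mathcal K(d_0)$ is nonempty for some $d_0$, then so is $\mathcal K(0)$: apply Lemma 1 to a disturbance that ramps to zero. Thus the existence of any safe estimator-based controller implies $\mathcal W(a,\rho)\ne\emptyset$ for all $0<a<a^\star(\rho)$.

### C. Linear Systems

For linear dynamics, the mismatch between the system and the model can be cancelled instead of bounded. Define
$$a_{\rm lin}\triangleq\frac{\delta_v}{2L}\big(1-e^{-2\kappa}\big).\tag{9}$$

**Theorem 3.** *Let the norm be Euclidean, and let $F(x,u)=Ax+Bu+b$ with $\|A\|\le L$. Put $\bar\kappa\triangleq\min\{\kappa,3\pi/4\}$. Then $\mathcal K(0)\subseteq\mathcal W(a,\rho)$ for*
$$a=\frac{\delta_v}{2L}\big(1-e^{-2\bar\kappa}\big),\qquad\rho=\frac{\delta_v}{2L^2}\big(e^{2\bar\kappa}-1-2\bar\kappa\big)\le\frac{10\,\delta_d^2}{\delta_v}.$$
*Here $a=a_{\rm lin}$ if $\kappa\le3\pi/4$, and $a>a_{\rm lin}/1.01$ in all cases.*

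*Proof.* We first show that
$$|1-e^{-\zeta}|\ge1-e^{-|\zeta|}\qquad\text{for }\zeta\in\mathbb C,\ |\zeta|\le3\pi/2.\tag{10}$$
Let $\alpha\triangleq1-e^{-\zeta}$. We may assume $|\alpha|<1$. Then $e^{-\zeta}$ has positive real part, which forces $|\operatorname{Im}\zeta|<\pi/2$. Therefore $\zeta=\sum_{j\ge1}\alpha^j/j$, and so $|\zeta|\le-\ln(1-|\alpha|)$. This is (10).

Let $\ell\triangleq2\bar\kappa/L$ and $\varphi(z)\triangleq z/(1-e^{-\ell z})$, which is analytic for $|z|<2\pi/\ell$. Von Neumann's inequality [20] states that $\|\varphi(A)\|\le\max_{|z|=L}|\varphi(z)|$ whenever $\|A\|\le L$ in the Euclidean operator norm and $\varphi$ is analytic near the disc $|z|\le L$. Together with (10), it gives
$$\Lambda\triangleq\varphi(A)=\Big(\int_0^\ell e^{-As}ds\Big)^{-1},\qquad\|\Lambda\|\le\frac{L}{1-e^{-L\ell}}=\frac{\delta_v}{2a}.$$

For $d\in\mathcal M(a)$, extended by zero to negative times, set
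$$v(t)\triangleq\Lambda\int_{t-\ell}^td(s)\,ds.$$
Then $\|v\|\le\delta_v\ell/2\le\delta_d$ and $\|\dot v\|\le\delta_v$, so $v\in\mathcal S(0)$.

Let $\sigma$ be safe from $x(0)$ against $\mathcal S(0)$, and apply the causal input $u=\sigma[v]$. Let $\tilde x$ be the safe trajectory generated by $u$ and $v$ from $x(0)$. The error $e\triangleq x-\tilde x$ solves $\dot e=Ae+d-v$ with $e(0)=0$. Its solution is
$$e(t)=\int_0^\ell G(s)\,d(t-s)\,ds,\qquad G(s)\triangleq\int_0^{\ell-s}e^{-A\vartheta}d\vartheta\ \Lambda,$$
since $G(0)=I$, $G(\ell)=0$, and $G'=AG-\Lambda$. Consequently,
$$\|e(t)\|\le\frac{\delta_v}2\int_0^\ell\frac{e^{L(\ell-s)}-1}{L}\,ds=\rho.$$
The numerical bounds follow from $e^s-1-s\le5s^2$ on $[0,3\pi/2]$ and $e^{-3\pi/2}<0.009$. ∎

### D. Sharpness

To exploit a rate bound, a controller can let the disturbance commit to one direction and then move the other way. We isolate this maneuver first.

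**Definition 3** *(Escape).* A triple $(a_0,L_0,R)$ of positive numbers admits escape in dimension $m$ if there are $H<\infty$ and a causal rule for choosing $w$ in
$$\dot y=w+d,\qquad y\in\mathbb R^m,\qquad\|w\|_\infty\le a_0+L_0\|y\|_\infty,\tag{11}$$
with the following property. For every $y(0)$ and every $d\in\mathcal S$, taken in the maximum norm, $\|y(t)\|_\infty\ge R$ at some time $t\le H$.

**Lemma 3.** *If*
$$a_0>\min\Big\{\frac{\delta_v}{2L_0}\big(1-e^{-2L_0\delta_d/\delta_v}\big),\ \sqrt{\delta_vR}\Big\},\tag{12}$$
*then $(a_0,L_0,R)$ admits escape in dimension one, using only $w=L_0y\pm a_0$.*

*Proof.* Choose $\epsilon>0$ such that $a_1\triangleq a_0-\epsilon/2$ still satisfies (12). Apply $w=L_0y-a_0$ until the first time $t_1$ at which $L_0y-a_0+d\ge-\epsilon$. If this has not happened by time $2R/\epsilon$, then $y$ has moved by at least $2R$, and we are done.

Otherwise, switch to $w=L_0y+a_0$ at $t_1$. The displacement $Y(s)\triangleq y(t_1+s)-y(t_1)$ satisfies $\dot Y\ge L_0Y+2a_1-\min\{\delta_vs,2\delta_d\}$. Hence
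$$Y(s)\ge\int_0^se^{L_0(s-\vartheta)}\big(2a_1-\min\{\delta_v\vartheta,2\delta_d\}\big)\,d\vartheta.\tag{13}$$
Moreover,
$$\int_0^\infty e^{-L_0\vartheta}\big(2a_1-\min\{\delta_v\vartheta,2\delta_d\}\big)\,d\vartheta=\frac{2a_1}{L_0}-\frac{\delta_v}{L_0^2}\big(1-e^{-2L_0\delta_d/\delta_v}\big).$$
If $a_1$ exceeds the first term in (12), this integral is positive, so the right side of (13) tends to infinity. If $a_1$ exceeds the second term, then (13) gives $Y(2a_1/\delta_v)\ge2a_1^2/\delta_v>2R$. In both cases, $y$ moves by $2R$ within a time independent of $y(0)$ and $d$. ∎

A single reversal passes near $y=0$, where the speed allowed by (11) is smallest. With many coordinates, staggered reversals keep $\|y\|_\infty$ large on average. This lowers the required $a_0$ to exactly the threshold in (5).

**Lemma 4.** *If*
$$a_0+L_0r>\min\big\{\delta_d,\sqrt{\delta_vr}\big\}\qquad\text{for all }r\in[0,R],\tag{14}$$
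*then $(a_0,L_0,R)$ admits escape in some finite dimension $m$.*

*Proof.* See the Appendix. ∎

**Theorem 4.** *Fix positive numbers $\delta_d,\delta_v,L,L_{\rm cl}$, and $\rho$.*

*(i) If $a>a_{\rm b}$, there is a three-dimensional system, with a backup controller, backup set, and horizon, that satisfies Assumption 1 and $\mathcal C_{\rm I}[\mathcal S]\not\subseteq\mathcal C_{\rm I}[\mathcal M(a)]$.*

*(ii) If $a>\min\{a_{\rm lin},\sqrt{\delta_v\rho}\}$, there is a planar system as in Theorem 3 with $\mathcal K\not\subseteq\mathcal W(a,\rho)$.*

*(iii) If $a>a^\star(\rho)$, there is a smooth system satisfying Assumption 2 in the maximum norm with $\mathcal K\ne\emptyset$ and $\mathcal W(a,\rho)=\emptyset$. Under the condition in (ii), there is such a system in the Euclidean plane.*

*Proof.* The three parts are proved in Case Studies 1, 2, and 3 below. ∎

**Corollary 1.** *The gains are those in Table I. Over all nonlinear systems and all norms, the gain equals $\delta_d/a^\star(\rho)$ for every $\rho>0$. For nonlinear systems in the Euclidean norm and $\rho\ge\delta_d^2/\delta_v$, it lies between $\delta_d/a_{\rm lin}$ and $\delta_d/a^\star(\rho)$. These two bounds differ by a factor of at most two, and both equal $1+\kappa+O(\kappa^2)$ as $\kappa\to0$.*

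*Proof.* Theorems 1–3 give the upper bounds, and Theorem 4 gives the lower bounds. With $V\triangleq\min\{\delta_d,\delta_v/(2L)\}$ and $\rho\ge\delta_d^2/\delta_v$, we have $a_{\rm lin}\le V$ and $a^\star(\rho)=V-LV^2/\delta_v\ge V/2$. The expansions follow from (5) and (9). ∎

*Remark 5.* The double integrator in [7, Case Study 1] has $L=L_{\rm cl}=1$ and is designed for the ball bounds $\delta_d$ and $\delta_v=\omega\delta_d$. For this disturbance class, (4) holds as soon as $\omega\ge1$. At the simulated value $\omega=0.2$, the gain is at most $5$ for the given backup controller. With the margin of Theorem 3, it is at most $10.1$ for any controller.

## IV. Extremal Examples

In this section, we construct the systems in Theorem 4. Each has a coordinate $q$ that measures progress along a route.

**Case Study 1** *(Oscillator in a Passage).* Let $a>a_{\rm b}$. Choose $T>1$ so large that
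$$a(T-1)>R\triangleq\min\{\delta_dT,\ (2\delta_d+\delta_vT)/L_{\rm cl}\}.$$
Put $\bar u\triangleq1+\delta_dT$ and $q_1\triangleq\bar u(T-1)$. On $\mathbb C\times\mathbb R\cong\mathbb R^3$, consider
$$\dot z=\mathrm iL_{\rm cl}z+d_z,\qquad\dot q=u+d_q,\qquad u\in[0,\bar u],\qquad k_{\rm b}\equiv\bar u.$$
Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one for $q\le q_1$, and equal to zero for $q\ge q_1+1$. Set
$$h\triangleq R^2-\chi(q)|z|^2,\qquad h_{\rm b}\triangleq q-q_1-1.$$
Assumption 1 holds. The backup set lies in $\mathcal C_{\rm S}$, and it is robustly invariant because $\bar u>\delta_d$.

Start at the origin with $d\in\mathcal S$. Then $|z(\tau)|=\big|\int_0^\tau e^{-\mathrm iL_{\rm cl}s}d_z(s)\,ds\big|$. This is at most $\delta_d\tau$, and integration by parts bounds it by $(2\delta_d+\delta_v\tau)/L_{\rm cl}$. Thus $|z|\le R$ on $[0,T]$. Also, $q(T)\ge(\bar u-\delta_d)T=q_1+1$. Hence $0\in\mathcal C_{\rm I}[\mathcal S]$.

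The resonant disturbance $d_z(s)=ae^{\mathrm iL_{\rm cl}s}$, $d_q=0$ gives $q(T-1)=q_1$ and $|z(T-1)|=a(T-1)>R$. Hence $0\notin\mathcal C_{\rm I}[\mathcal M(a)]$.

**Case Study 2** *(One Obstacle).* Let $a>\min\{a_{\rm lin},\sqrt{\delta_v\rho}\}$. Choose $a_0<a$ and $R>\rho$ satisfying (12) with $L_0=L$, and let $H$ be the escape time. Fix $\rho_1\in(\rho,R)$, and put
$$D\triangleq R+3\delta_dH,\qquad\bar u\triangleq\frac{\delta_d(D+R)}{R-\rho_1}.\tag{15}$$
Consider
$$\dot y=Ly+a_0u_y+d_y,\qquad\dot q=2\delta_d+\bar u\,u_q+d_q,\qquad u_y\in[-1,1],\ u_q\in[0,1],$$
with $h\triangleq y^2+q^2-\rho_1^2$ and initial state $x_0\triangleq(0,-D)$.

*The state $x_0$ lies in $\mathcal K$.* Set $u_q=0$ and run the rule of Lemma 3 until $|y|\ge R$. This takes at most time $H$, during which $q\le-D+3\delta_dH=-R$. Then set $u_y=0$ and $u_q=1$. The state reaches $q=R$ within time $(D+R)/\bar u$. Meanwhile, $|y|$ decreases at rate at most $\delta_d$, so $|y|\ge\rho_1$ by (15). Afterwards $q$ keeps increasing, and the obstacle is never entered.

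*The state $x_0$ does not lie in $\mathcal W(a,\rho)$.* Choose $\eta>0$ with $a_0+3La\eta<a$ and $2a\eta<\rho_1-\rho$. Given any causal controller, define a disturbance recursively by
$$d_q=0,\qquad d_y(t)=-a\operatorname{sgn}y(j\eta)\quad\text{for }t\in[j\eta,(j+1)\eta),\tag{16}$$
with $\operatorname{sgn}0\triangleq1$. Causality makes this a well-defined element of $\mathcal M(a)$.

Suppose that $|y(j\eta)|\le2a\eta$. As long as $|y|\le3a\eta$, the terms in $\dot y$ other than $d_y$ have total magnitude less than $a$. During the next step, $y$ therefore moves in the direction $-\operatorname{sgn}y(j\eta)$ at speed at most $2a$, and it stays in $[-2a\eta,2a\eta]$. By induction, this holds for all time. Since $\dot q\ge2\delta_d$, the state reaches $q=0$. Its distance from $\mathcal C_{\rm S}$ is then at least $\rho_1-2a\eta>\rho$.

**Case Study 3** *(A Row of Obstacles).* We now make the worst-case design fail from every initial state. If $a>a^\star(\rho)$, continuity gives $a_0<a$, $L_0<L$, and $R>\rho$ satisfying (14). We take $m$ from Lemma 4 and use the maximum norm on $\mathbb R^{m+1}$. For the Euclidean claim, we choose such numbers satisfying (12) and take $m=1$. In both cases, let $H$ be the escape time, fix $\rho_1\in(\rho,R)$, and define $D$ and $\bar u$ by (15).

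Choose a smooth, compactly supported function $\gamma\ge0$ on $\mathbb R^m$ that is $L_0$-Lipschitz in the maximum norm and satisfies
$$\gamma(0)<a,\qquad\gamma(y)\ge a_0+L_0\|y\|_\infty\quad\text{for }\|y\|_\infty\le R.$$
It suffices to mollify, at a small scale, the positive part of
$$\tfrac12(a_0+a)+L_0\min\{\|y\|_\infty,\ 2R-\|y\|_\infty\}.$$
Let $\beta:\mathbb R\to[0,1]$ be smooth and $1$-periodic, equal to one on $[-\frac18,\frac18]$, and equal to zero on $[\frac14,\frac34]$. For a large period $P\ge8D$, consider
$$\dot y=\beta(q/P)\,\gamma(y)\,u_y+d_y,\qquad\dot q=2\delta_d+\beta(q/P)\,\bar u\,u_q+d_q,\tag{17}$$
with $u_y\in[-1,1]^m$ and $u_q\in[0,1]$. In either norm, the Lipschitz constant of (17) is at most
$$L_0+(\bar u+\max\gamma)\max|\beta'|/P.$$
Thus Assumption 2 holds for large $P$.

Choose an even integer $p$ with $\rho_0\triangleq\rho_1(m+1)^{-1/p}>\rho$. Let $\mathcal C_{\rm S}$ be the complement of the open $p$-norm balls of radius $\rho_1$ centered at $(0,kP)$, $k\in\mathbb Z$. Its boundary is smooth. Each obstacle contains the concentric open cube of half-width $\rho_0$ and lies in the one of half-width $\rho_1$.

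*The state $(0,P/2)$ lies in $\mathcal K$.* Use $u=0$ outside the intervals $q\in[kP-D,kP+R]$. On these intervals, $\beta=1$. On entering one, run the escape rule with $u_y=w/\gamma(y)$ and $u_q=0$ until $\|y\|_\infty\ge R$. This input is admissible by the choice of $\gamma$, and the maneuver ends with $q\le kP-R$. Then use $u_y=0$ and $u_q=1$ until $q=kP+R$. As in Case Study 2, $\|y\|_\infty\ge\rho_1$ during this passage, so every obstacle is avoided.

*The set $\mathcal W(a,\rho)$ is empty.* Choose $R_1$ such that $\gamma(y)=0$ for $\|y\|_\infty\ge R_1$. Choose $\eta>0$ such that
$$(a+\max\gamma)\eta<R_1,\qquad2a\eta<\rho_0-\rho,\qquad\gamma(y)<a\ \text{ for }\|y\|_\infty\le3a\eta.$$
These choices do not depend on $P$, so we may also require $P/(4\delta_d)\ge R_1/a+2\eta$. For any initial state and any causal controller, apply (16) to each coordinate of $y$. Then $q\to\infty$, and the following events occur in order.

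1. Whenever $|y_i|>R_1$, we have $\gamma(y)=0$, and $y_i$ has the same sign as at the last sampling time. Hence $|y_i|$ decreases at rate $a$. From some time on, $\|y\|_\infty\le R_1$.
2. The state later crosses an interval $q/P\in[k+\frac14,k+\frac34]$, which takes time $P/(4\delta_d)$. There $\dot y=d_y$. Each $|y_i|$ decreases by $a\eta$ per step until it is at most $a\eta$, and it then keeps this bound. Thus $\|y\|_\infty\le a\eta$ at some sampling time.
3. The induction in Case Study 2 now applies to all coordinates together, since $\gamma<a$ for $\|y\|_\infty\le3a\eta$. Hence $\|y\|_\infty\le2a\eta$ for all later times.

When $q$ next reaches a multiple of $P$, the distance from the state to $\mathcal C_{\rm S}$ is at least $\rho_0-2a\eta>\rho$. This completes the proof of Theorem 4.

## V. Conclusion

We bounded what a rate bound and an uncertainty estimator can add to worst-case safety for Lipschitz systems with full-dimensional additive disturbances. For a fixed backup controller in the Euclidean norm, the gain is $\max\{1,L_{\rm cl}\delta_d/\delta_v\}$, whatever the estimator and flow bound. Letting the maneuver react to the estimate can yield a gain above one at every finite rate bound. We determined that gain exactly over all nonlinear systems and norms, and exactly or within 1% for linear systems in the Euclidean norm. The exact Euclidean constant for nonlinear systems remains open, as does the case of disturbances confined to a subspace.

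## Appendix

### A. Proof of Lemma 4

*Reduction.* We first choose $R'\in(0,R]$ such that
$$a_0+L_0r>\sqrt{\delta_vr}\qquad\text{for all }r\in[0,R'].\tag{18}$$
If this holds on $[0,R]$, take $R'=R$. Otherwise, let $r_1>0$ be the first point of equality. By (14), $a_0+L_0r_1>\delta_d$, so we can take $R'<r_1$ with $a_0+L_0R'>\delta_d$. In that case, once some $|y_i|$ reaches $R'$, pushing this coordinate outward at full speed increases $|y_i|$ at rate at least $a_0+L_0R'-\delta_d>0$. It therefore suffices to reach $R'$ in bounded time.

Let $r_*>0$ maximize the concave function $\sqrt{\delta_vr}-L_0r$ on $[0,R']$, and put $\ell\triangleq2\sqrt{r_*/\delta_v}$. The tangent to this function at $r_*$ is $r/\ell+\delta_v\ell/4-L_0r$. By first-order optimality, the tangent is also maximized over $[0,R']$ at $r_*$. Hence (18) gives $\epsilon>0$ such that
$$a_0+L_0r\ge\frac r\ell+\frac{\delta_v\ell}4+\epsilon\qquad\text{for all }r\in[0,R'].\tag{19}$$

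*The rule.* Let $N$ be a large integer, $m\triangleq N^2$, and $t_k\triangleq k\ell/N$. Write $s(t)\triangleq a_0+L_0\|y(t)\|_\infty$. A coordinate is either *forward*, with $w_i=s(t)$, or *reversed*, with $w_i=-s(t)$. Initially, all coordinates are forward.

At time $t_k$, select the forward coordinate $i_k$ with the smallest value of $d_i(t_k)$, breaking ties by index. Reverse it on $[t_k,t_k+\ell)$, after which it is forward again. This rule is causal, and at most $N$ coordinates are reversed at any time.

*Analysis.* Suppose that $\|y\|_\infty<R'$ on $[0,(N+1)\ell]$. Define
$$r_k\triangleq\|y(t_k)\|_\infty,\qquad s_k\triangleq s(t_k),\qquad b_k\triangleq-d_{i_k}(t_k),$$
and let $\langle\cdot\rangle$ denote the average over $k=0,\dots,N^2-1$. The constants in $O(\cdot)$ below do not depend on $N$, $y(0)$, or $d$. All velocities are bounded, so $s(t)=s_k+O(1/N)$ on $[t_k,t_{k+1}]$. Shifting the index by at most $N$ changes $\langle r\rangle$ and $\langle s\rangle$ by $O(1/N)$.

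On $[t_k,t_{k+1})$, all but at most $N$ of the $N^2$ coordinates are forward and satisfy $d_i(t_k)\ge-b_k$. The mean $\bar y\triangleq m^{-1}\sum_iy_i$ therefore obeys
$$\dot{\bar y}\ge s_k-b_k-O(1/N).$$
Since $\bar y$ changes by at most $2R'$ over $[0,N\ell]$, we obtain
$$\langle b\rangle\ge\langle s\rangle-O(1/N).\tag{20}$$

Next, during the reversal that starts at $t_k$, the rate bound gives
$$\dot y_{i_k}(t)\le-s(t)-b_k+\delta_v(t-t_k).$$
This coordinate moves by at most $r_k+r_{k+N}$, so
$$r_k+r_{k+N}\ge\frac\ell N\sum_{j=0}^{N-1}s_{k+j}+\ell b_k-\frac{\delta_v\ell^2}2-O(1/N).$$
Averaging over $k$ and using (20) yields $2\langle r\rangle\ge2\ell\langle s\rangle-\delta_v\ell^2/2-O(1/N)$. Since $\langle s\rangle=a_0+L_0\langle r\rangle$, this reads
$$a_0+L_0\langle r\rangle\le\frac{\langle r\rangle}\ell+\frac{\delta_v\ell}4+O(1/N).$$
As $\langle r\rangle\in[0,R']$, this contradicts (19) for large $N$. Thus $\|y\|_\infty$ reaches $R'$ by time $(N+1)\ell$, for every initial state and every $d\in\mathcal S$. ∎

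## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, no. 8, pp. 3861–3876, 2017.

[2] T. Gurriet, M. Mote, A. Singletary, P. Nilsson, E. Feron, and A. D. Ames, "A scalable safety critical control framework for nonlinear systems," *IEEE Access*, vol. 8, pp. 187249–187275, 2020.

[3] M. Jankovic, "Robust control barrier functions for constrained stabilization of nonlinear systems," *Automatica*, vol. 96, pp. 359–367, 2018.

[4] D. E. J. van Wijk, S. Coogan, T. G. Molnar, M. Majji, and K. L. Hobbs, "Disturbance-robust backup control barrier functions: Safety under uncertain dynamics," *IEEE Control Syst. Lett.*, vol. 8, pp. 2817–2822, 2024.

[5] Y. Wang and X. Xu, "Disturbance observer-based robust control barrier functions," in *Proc. Amer. Control Conf.*, pp. 3681–3687, 2023.

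[6] E. Daş and J. W. Burdick, "Robust control barrier functions using uncertainty estimation with application to mobile robots," *IEEE Trans. Autom. Control*, vol. 70, no. 7, pp. 4766–4773, 2025.

[7] D. E. J. van Wijk, E. Daş, A. Alan, S. Coogan, T. G. Molnar, J. W. Burdick, M. Majji, and K. L. Hobbs, "Uncertainty estimators for robust backup control barrier functions," arXiv:2503.15734, 2025.

[8] E. Daş, D. E. J. van Wijk, T. G. Molnar, A. D. Ames, and J. W. Burdick, "Robust adaptive backup control barrier functions," arXiv:2607.20842, 2026.

[9] D. E. J. van Wijk, T. G. Molnar, S. Coogan, M. Majji, A. D. Ames, and J. W. Burdick, "Output feedback backup control barrier functions: Safety guarantees under input bounds and state estimation error," arXiv:2604.19893, 2026.

[10] E. N. Barron, L. C. Evans, and R. Jensen, "Viscosity solutions of Isaacs' equations and differential games with Lipschitz controls," *J. Differential Equations*, vol. 53, no. 2, pp. 213–233, 1984.

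[11] P. Cannarsa and C. Mendico, "Rate of convergence for first-order singular perturbation problems: Hamilton–Jacobi–Isaacs equations and mean field games of acceleration," arXiv:2402.11521, 2024.

[12] Z. Liu and N. Ozay, "Quantifying the value of preview information for safety control," arXiv:2303.10660, 2023.

[13] W. Reinelt, "Maximum output amplitude of linear systems for certain input constraints," in *Proc. IEEE Conf. Decision and Control*, 2000.

[14] T. Lew, R. Bonalli, and M. Pavone, "Convex hulls of reachable sets," arXiv:2303.17674, 2023.

[15] V. M. Veliov, "Second order discrete approximations to strongly convex differential inclusions," *Syst. Control Lett.*, vol. 13, pp. 263–269, 1989.

[16] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[17] S. L. Herbert, M. Chen, S. Han, S. Bansal, J. F. Fisac, and C. J. Tomlin, "FaSTrack: A modular framework for fast and guaranteed safe motion planning," in *Proc. IEEE Conf. Decision and Control*, 2017.

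[18] R. Isaacs, *Differential Games*. Wiley, 1965.

[19] P. Cardaliaguet, "A differential game with two players and one target," *SIAM J. Control Optim.*, vol. 34, no. 4, pp. 1441–1460, 1996.

[20] J. von Neumann, "Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes," *Math. Nachr.*, vol. 4, pp. 258–281, 1951.
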